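# Bayes-optimal grade of membership analysis for sparse multi-layer ordinal data with strongly mixed subjects

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $N$ subjects answer $J$ ordinal items on $L$ occasions, following the multi-layer grade of membership model with $K$ classes and response intensity $\rho$. We study the sparse regime in which $JL/N\to\infty$ and $\rho^2NJL$ tends to a constant $d$, and ask whether a fast algorithm can be as accurate as the exact posterior. Memberships are Dirichlet, item parameter vectors are i.i.d. with a nonsingular, entrywise positive second moment matrix, and the hyperparameters are known. We assume that subjects are strongly mixed: it suffices that every Dirichlet parameter is at least $\max\{30,C_0K^{2/3}\}$, where $C_0$ is an absolute constant. We prove that, for every $d$, belief propagation on the debiased sum of Gram matrices, aided by the total scores, asymptotically computes each subject's posterior distribution. This determines the exact limiting Bayes risk, which is continuous in $d$. For almost every second moment matrix, no labelled subjects and no spectral initialization are needed. In the remaining cases, any positive fraction of labelled subjects suffices. The same conclusion holds for sparse mixed membership stochastic block models under the same conditions. The proof rests on a third-order inequality for the free energy and an argument that turns it into uniqueness of the belief propagation fixed point, without any symmetry between classes.

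## 1. Introduction

Questionnaires with ordered answer categories are often given to the same people many times. The grade of membership (GoM) model (Woodbury et al., 1978) describes each respondent by a vector of weights on $K$ latent classes. For a single occasion, the weights can be estimated by Markov chain Monte Carlo (Erosheva et al., 2007) or by spectral methods (Chen and Gu, 2024).

Qing (2024) introduced the multi-layer GoM model, in which the weights stay fixed while the item parameters change between occasions, or layers. Building on Lei and Lin (2023), he estimates the weights from the eigenvectors of a debiased sum of Gram matrices, assuming $\rho^2NJL\gg\log(N+J+L)$. He recommends collecting more layers when the data contain many zeros, and he prefers a spectral method to likelihood methods because it is faster. This leaves two questions. How much accuracy does a given number of layers provide? Must some of that accuracy be given up for speed? We study both when $\rho^2NJL$ is of constant order, so that each subject carries a bounded amount of information in the Gram matrix.

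The corresponding questions for sparse networks are difficult. Decelle et al. (2011) predicted when belief propagation (BP) is optimal in the stochastic block model. Proofs proceed by showing that a distributional recursion has only one relevant fixed point.

For two symmetric classes, this is now known at every signal strength (Mossel et al., 2016; Abbe et al., 2021; Yu and Polyanskiy, 2024). For more classes it is known when the signal is sufficiently strong or sufficiently weak (Chin and Sly, 2021; Gu and Polyanskiy, 2023), and the latter paper shows that it can fail in between when $K\ge4$. Exact weak recovery or tree reconstruction thresholds have been obtained for three and four symmetric classes (Mossel et al., 2022; OpenAI, 2026a,b), but they do not give the optimal error. For mixed memberships, Hopkins and Steurer (2017) obtain a nontrivial correlation above the Kesten–Stigum threshold. We know of no earlier proof that BP attains the Bayes risk in a sparse mixed membership model.

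We give such a proof for strongly mixed Dirichlet memberships, known hyperparameters and $JL/N\to\infty$. It covers every number of classes and every constant signal strength, and the classes may have unequal sizes and unequal item distributions. Theorem 1 shows that BP recovers the posterior distribution of each membership, provided that a generic rank condition holds or a few subjects are labelled. Consequently, the total scores and the debiased Gram matrix retain all the information that the responses carry about an individual membership.

The proof has two new parts. Theorem 3 shows that a free energy has a negative third derivative along mean-preserving spreads of the message distribution. Theorem 2 deduces that the fixed point is unique. For a scalar recursion, this deduction would be the classical concavity argument associated with Griffiths et al. (1970). Our recursion acts on probability measures, and Theorem 3 controls only derivatives taken three times in the same direction. We therefore show that the greatest fixed point cannot jump as parameters vary, and then deform it into the least fixed point.

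Several ingredients come from earlier work. Monotonicity of a potential along the recursion is used in coding theory (Kumar et al., 2014). The role of skewness in the order of a phase transition appears in Lesieur et al. (2017), and our norm on third moments is that of Eldan (2013). Working at almost every value of a monotone parameter is in the spirit of Montanari (2008). Starting BP from degrees or from a few labels was studied by Mossel and Xu (2016) and Kanade et al. (2016). Our comparison with a tree follows the approach of Mossel et al. (2016).

*Notation:* $\Delta$ is the probability simplex in $\mathbb R^K$, $\mathbf 1$ is the all-ones vector, $e_i$ is a coordinate vector, and $\delta_x$ is a point mass. We write $\mu(f)=\int f\,d\mu$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $W_1$ is the Wasserstein distance. For finite measures on $\Delta$, $\nu\preceq\tilde\nu$ means that $\nu(f)\le\tilde\nu(f)$ for all continuous convex $f$. For matrices, $\preceq$ is the semidefinite order.

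Section 2 describes the model. Section 3 presents the method and its guarantees. Section 4 concludes, and Section 5 contains the proofs.

## 2. Multi-layer grade of membership model

### 2.1 The model

**Definition 1.** The rows $\pi_1,\ldots,\pi_N$ of the membership matrix $\Pi$ are i.i.d. with law $\Lambda=\mathrm{Dirichlet}(\alpha_1,\ldots,\alpha_K)$. Independently, the vectors $B_{lj}$, for $l\le L$ and $j\le J$, are i.i.d. copies of a random vector $B\in[0,1]^K$. Given these variables, the responses are independent, with
$$R_l(i,j)\sim\mathrm{Binomial}\big(M,\ \rho\,\pi_i^\top B_{lj}/M\big).$$
Each subject is independently *labelled* with probability $\varepsilon\in[0,1)$, meaning that its membership is observed. The data $\mathcal D$ consist of the responses and the labels.

For $\varepsilon=0$, this is the model of Qing (2024) with random parameters. The vectors $B_{lj}$ are not observed. For $\pi\sim\Lambda$, put
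$$p=\mathbb E\pi,\qquad \Omega=\mathbb E\pi\pi^\top,\qquad b=\mathbb EB,\qquad \Gamma=\mathbb EBB^\top,\qquad \ell_m(x)=x^\top\Gamma m .$$
We hold $K,M,\alpha,\varepsilon$ and the law of $B$ fixed as $N\to\infty$. The hyperparameters $\alpha,b,\Gamma,\rho$ are known.

### 2.2 Response intensity scaling

**Assumption 1.** $\rho^2NJL\to d\in(0,\infty)$ and $JL/N\to\infty$.

Thus $d$ is a rescaled number of layers. The second requirement holds, for example, when $J$ is proportional to $N$ and $L\to\infty$.

**Assumption 2.** $\Gamma$ is positive definite and has positive entries.

We measure the contrast between classes by
$$\chi=1-\frac{\min_{k,k'}\Gamma(k,k')}{\max_{k,k'}\Gamma(k,k')}\in[0,1).$$

Under Assumption 1, $\rho JL\to\infty$. Hence the normalized total score
$$\hat s_i=\frac1{\rho JL}\sum_{l,j}R_l(i,j)$$
is consistent for $b^\top\pi_i$.

Let $\Lambda_s$ be the law of $\pi$ given $b^\top\pi=s$. For $s$ strictly between the smallest and largest entries of $b$, it is obtained by normalizing the Dirichlet density on the slice $\{x\in\Delta:b^\top x=s\}$. In all other cases set $\Lambda_s=\Lambda$. In particular, $\Lambda_s=\Lambda$ when $b$ is a multiple of $\mathbf 1$.

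## 3. Belief propagation method and its theoretical guarantees

### 3.1 Belief propagation method

The debiased sum of Gram matrices $S$ is $\sum_lR_lR_l^\top$ with its diagonal set to zero. Write $i\sim h$ when $S(i,h)>0$. This defines a graph with bounded average degree.

**Algorithm 1 (GoM-BP).** The inputs are $S$, the scores $\hat s_i$, the labels, and a number of rounds $t$.

1. Set $\mu_{0,i}=\delta_{\pi_i}$ if $i$ is labelled, and $\mu_{0,i}=\Lambda_{\hat s_i}$ otherwise.
2. Set $m^0_{i\to h}=p$ for all $i\sim h$.
3. For $k=1,\ldots,t-1$, let $m^k_{i\to h}$ be the mean of the probability measure proportional to
$$e^{-d\,\ell_p(x)}\prod_{g\sim i,\ g\ne h}\ell_{m^{k-1}_{g\to i}}(x)\ \mu_{0,i}(dx).\tag{3.1}$$
4. Output the probability measure $\hat\mu_i^t$ given by (3.1) with $k=t$ and the product taken over all $g\sim i$.

For fixed $t$ and fixed quadrature accuracy, the expected cost is linear in $N$ plus the number of nonzero responses.

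### 3.2 Optimality results

We need two conditions. In the first, $C_0$ is a sufficiently large absolute constant, fixed in Section 5.3.

**Condition 1 (strong mixing).** $\min_k\alpha_k\ge\max\{30,\ C_0\chi K^{2/3}\}$.

**Condition 2.** Either $\varepsilon>0$, or the vectors $p,\ \Omega\Gamma p,\ \ldots,\ (\Omega\Gamma)^{K-1}p$ span $\mathbb R^K$.

Neither condition involves $d$. Condition 2 lets the data tell the classes apart. Its spanning requirement holds for almost every symmetric $\Gamma$. Indeed, the relevant determinant is a polynomial in $\Gamma$. It is nonzero when $\Omega^{1/2}\Gamma\Omega^{1/2}$ has distinct eigenvalues and no eigenvector orthogonal to $\Omega^{-1/2}p$.

**Example 1.** In the simulations of Qing (2024), $B$ has independent uniform entries. Then $\Gamma=\frac14\mathbf 1\mathbf 1^\top+\frac1{12}I$ and $\chi=\frac14$. For every $v$, the vector $\Omega\Gamma v$ is a fixed positive multiple of $\mathrm{diag}(p)v$ plus a multiple of $p$. By Vandermonde's determinant, the spanning requirement holds exactly when the $\alpha_k$ are distinct.

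The limiting risk is described by an experiment on one subject. Let $\nu$ be a finite measure on $\Delta$, and draw $\pi\sim\Lambda$. Put $\mu_0=\delta_\pi$ with probability $\varepsilon$, and $\mu_0=\Lambda_{b^\top\pi}$ otherwise. Observe $\mu_0$ and a Poisson process $m_1,\ldots,m_k$ with intensity $\ell_m(\pi)\,\nu(dm)$. The posterior is
$$\mu(dx)=\frac1{\mathcal Z}\exp\Big(-\int\ell_m(x)\,\nu(dm)\Big)\prod_{c=1}^k\ell_{m_c}(x)\ \mu_0(dx).\tag{3.2}$$
Let $\mathcal F(\nu)$ be the law of the mean of $\mu$, and define the free energy $\Phi(\nu)=\mathbb E\log\mathcal Z$.

**Theorem 1.** Under Assumptions 1–2 and Conditions 1–2,
$$\lim_{t\to\infty}\limsup_{N\to\infty}\ \frac1N\sum_{i=1}^N\mathbb E\,W_1\big(\hat\mu^t_i,\ \mathrm{Law}(\pi_i\mid\mathcal D)\big)=0 .$$
Moreover, with the infimum taken over all estimators,
$$\lim_{N\to\infty}\ \inf_{\hat\Pi}\ \frac1N\mathbb E\|\hat\Pi-\Pi\|_F^2=\mathbb E\|\pi\|^2-\int\|m\|^2P_d(dm),$$
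where $P_d$ is given by Theorem 2. This limit is continuous and nonincreasing in $d$.

Decisions based on $\hat\mu_i^t$ therefore approach the Bayes risk for every Lipschitz loss on individual memberships, including the $\ell_1$ loss. The limiting risk does not depend on $M$, and it depends on the item distribution only through $b$ and $\Gamma$.

**Theorem 2.** Under Assumption 2 and Conditions 1–2, for every $d>0$ there is exactly one probability law $P_d$ on $\Delta$ with $P_d=\mathcal F(dP_d)$. It is weakly continuous in $d$.

Call $D=Q-P$ a *spread* if $P$ and $Q$ are probability laws on $\Delta$ with $P\preceq Q$. Call the spread *level* if $\int(b^\top m)^2D(dm)=0$. Condition 1 enters the uniqueness proof only through the following inequality.

**Theorem 3.** Let Assumption 2 and Condition 1 hold, and let $D$ be a nonzero level spread. On any interval where $\nu+uD$ is a nonnegative measure,
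$$\frac{d^3}{du^3}\Phi(\nu+uD)<0 .$$

The results also apply to the mixed membership stochastic block model of Airoldi et al. (2008), whether or not it is assortative.

**Corollary 1.** Generate memberships and labels as in Definition 1. Join each pair $i,h$ independently with probability $d\,\pi_i^\top\Gamma\pi_h/N$, where $\Gamma$ is symmetric, invertible and entrywise positive. Under Conditions 1–2, the conclusions of Theorem 1 hold for Algorithm 1 run on this network with $b=\mathbf 1$.

## 4. Conclusion

For strongly mixed subjects in the sparse many-layer regime, and under Condition 2, speed costs no accuracy. A fixed number of linear-time rounds approximates the posterior marginals to any prescribed precision. The value of additional layers is described by one fixed point equation.

Condition 1 is a real restriction. It concentrates memberships around their mean, and it excludes pure subjects and the uniform law on the simplex. We have not optimized its constants. The failures of uniqueness found by Gu and Polyanskiy (2023) for pure memberships indicate that some restriction is needed. We do not determine the exact boundary in $\alpha$. We also do not treat unknown hyperparameters, bounded $JL/N$, or unlabelled models that violate Condition 2.

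## 5. Supplementary Materials

### 5.1 Preliminary lemmas

For a spread $D=Q-P$, put $|D|=\int\|m\|^2D(dm)$. By Strassen's theorem (Strassen, 1965), there is a pair $(m,m+v)$ with marginal laws $P,Q$ and $\mathbb E[v\mid m]=0$. Thus $|D|=\mathbb E\|v\|^2$, which vanishes only if $D=0$. We always have $\mathbf 1^\top v=0$. For a level spread we also have $b^\top v=0$.

Let $\xi_D$ be one half of the law of $(m+uv,v)$, where $u$ is independent with density $2(1-u)$ on $[0,1]$. Taylor's formula gives, for smooth $f$,
$$\int f\,dD=\int\partial_v^2f(m)\,\xi_D(dm,dv),\qquad \int\|v\|^2d\xi_D=\tfrac12|D|.\tag{5.1}$$

Put $\phi(z)=z\log z$, and define a symmetric bilinear form on signed measures by
$$\langle P,Q\rangle=\iint\phi(m^\top\Gamma\tilde m)\,P(dm)\,Q(d\tilde m).$$

We use two identities. Let $Z(t_1,t_2,t_3)>0$ be affine in each variable. Write $Z_i=\partial_iZ$, $c_{ij}=\partial_i\partial_j\log Z$ and $\tau=\partial_1\partial_2\partial_3\log Z$. Then
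$$\partial_1^2\partial_2^2\phi(Z)=2Zc_{12}^2,\qquad \partial_1^2\partial_2^2\partial_3^2\phi(Z)=4Z\big(\tau^2-2c_{12}c_{13}c_{23}\big).\tag{5.2}$$
The first follows by differentiating $\partial_1^2\phi(Z)=Z_1^2/Z$ twice. For the second, $\partial_3^2\log Z=-(Z_3/Z)^2$ gives
$$\partial_3^2c_{12}=-2c_{13}c_{23}-2\tau Z_3/Z,$$
which we substitute into $\partial_3^2(2Zc_{12}^2)$.

**Lemma 1.**

(a) $\mathcal F$ and $\Phi$ are weakly continuous, and $\delta_p\preceq\mathcal F(\nu)\preceq\Lambda$. If $\nu\le\tilde\nu$ as measures, or if $\nu\preceq\tilde\nu$, then $\mathcal F(\nu)\preceq\mathcal F(\tilde\nu)$.

(b) The $j$th derivative of $\Phi$ along spreads $D_1,\ldots,D_j$ is
$$\Phi_j(\nu)[D_1,\ldots,D_j]=\mathbb E\int\phi\big(\mu(\ell_{m_1}\cdots\ell_{m_j})\big)\prod_{i=1}^jD_i(dm_i).$$
In particular, $\Phi_1(\nu)[D]=\langle\mathcal F(\nu),D\rangle$.

(c) For spreads, $\langle D_1,D_2\rangle\ge0$ and $\Phi_2(\nu)[D_1,D_2]\ge0$. Also
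$$|\Phi_3(\nu)[D_1,D_2,D_3]|\le C|D_1||D_2||D_3|,$$
where $C$ depends only on $\Gamma$.

*Proof.* For a function $G$ of the observations in (3.2),
$$\mathbb EG=\sum_{k\ge0}\frac1{k!}\,\mathbb E_{\mu_0}\int\mathcal Z\,G\ d\nu^{\otimes k}.\tag{5.3}$$
The function $\ell_m(x)$ is bounded above and away from zero on $\Delta^2$. The series therefore converges uniformly over measures of bounded mass, which gives continuity.

The bounds on $\mathcal F(\nu)$ follow from Jensen's inequality. If $\nu\le\tilde\nu$, the first experiment is obtained from the second by thinning. If $\nu\preceq\tilde\nu$, take a martingale coupling $(m,\tilde m)$ and replace each observed $\tilde m$ by a draw of $m$ given $\tilde m$. The new intensity is
$$\mathbb E[\ell_{\tilde m}(\pi)\mid m]\,\nu(dm)=\ell_m(\pi)\,\nu(dm).$$
In both cases the first posterior mean is a conditional expectation of the second. This proves (a).

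Adding a spread to $\nu$ does not change the exponential factor in (3.2). Differentiate (5.3) term by term with $G=\log\mathcal Z$. Each derivative adds one point, so the integrand becomes
$$\phi(\mathcal Zz)=\mathcal Z\phi(z)+z\phi(\mathcal Z),\qquad z=\mu(\ell_{m_1}\cdots\ell_{m_j}).$$
The last term is linear in $m_1$ and integrates to zero against $D_1$. This proves (b).

Part (c) follows from (5.1) and (5.2), applied to the multilinear functions $m_1^\top\Gamma m_2$ and $\mu(\ell_{m_1}\cdots\ell_{m_j})$. ∎

**Lemma 2.** Let $m\in\Delta$, and let $v\ne0$ be orthogonal to $\mathbf 1$ and $b$. With probability one over $s=b^\top\pi$, the ratio $\ell_v/\ell_m$ is not constant on the support of $\Lambda_s$.

*Proof.* The vectors $v$ and $m$ are linearly independent, so $\Gamma(v-km)\ne0$ for every real $k$. This settles the case in which $b$ is a multiple of $\mathbf 1$.

Otherwise, the slice at $s$ spans the hyperplane $(b-s\mathbf 1)^\perp$. If the ratio is constant on this slice, then $b-s\mathbf 1\in\mathrm{span}(\Gamma v,\Gamma m)$. If this happens for two values of $s$, then $\Gamma v\in\mathrm{span}(b,\mathbf 1)$. Hence $v^\top\Gamma v=0$, contrary to Assumption 2. So at most one value of $s$ is exceptional, and $b^\top\pi$ has no atoms. ∎

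### 5.2 A uniform bound on posterior skewness

Put $\beta=1/(\min_k\alpha_k-1)\le1/29$. Let $\mu$ be any measure of the form (3.2) with $\mu_0=\Lambda_s$, supported on a polytope of positive dimension. Choose affine coordinates $X$ on this polytope in which $\mu$ has mean zero and identity covariance. Define
$$T(u,w,z)=\mu\big[(u^\top X)(w^\top X)(z^\top X)\big].$$

**Lemma 3.** For all $m\in\Delta$ and all $u$,
$$\mathrm{Var}_\mu(\ell_m)\le2\chi^2\beta\,\mu(\ell_m)^2,\qquad \|T(u,\cdot,\cdot)\|_F^2\le50\beta\|u\|^2 .$$

*Proof.* Expectations in this proof are under $\mu$. Call a nonzero linear function of $x$ with nonnegative coefficients a *positive form*. The density of $\mu$ is $e^{-V}$, where $V=-\sum_cw_c\log f_c$ plus an affine function. The $f_c$ are positive forms and $w_c>0$. They include each coordinate $x_k$, with weight $\alpha_k-1\ge1/\beta$. The Hessian of $V$ is
$$H=\sum_cw_c\,\nabla f_c\nabla f_c^\top/f_c^2 .$$
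We use the inequality of Brascamp and Lieb (1976): for a density $e^{-V}$ on an open convex set with positive definite Hessian $H$, every smooth square-integrable $g$ satisfies
$$\mathrm{Var}(g)\le\mathbb E[\nabla g^\top H^{-1}\nabla g].$$

*Step 1: positive forms concentrate.* Let $f$ be a positive form. In any direction $u$,
$$|\partial_u\log f|\le\max_k|\partial_u\log x_k|\le(\beta\,u^\top Hu)^{1/2}.$$
Applying Brascamp–Lieb to $f^a$ gives
$$\mathbb Ef^{2a}\le(\mathbb Ef^a)^2/(1-a^2\beta),\qquad |a|\le2.\tag{5.4}$$
Take $a=1$ and $f=\ell_m-(\min_{k,k'}\Gamma(k,k'))\mathbf 1^\top x$. This is zero or a positive form, and $\mathbb Ef\le\chi\,\mathbb E\ell_m$. The first claim follows.

For any positive form, $a=2$ gives $\mathrm{sd}(f^2)\le0.4\,\mathbb Ef^2$. Next iterate (5.4) with $a=\pm2^{-j}$, $j\ge0$, using $1-4^{-j}\beta\ge(1-\beta)^{4^{-j}}$. This gives
$$\mathbb Ef^{\pm2}\le(1-\beta)^{-2}e^{\pm2\mathbb E\log f}.$$
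Hence
$$\mathbb Ef^2\ \mathbb Ef^{-2}\le1+\eta,\qquad \eta:=(1-\beta)^{-4}-1\le\min\{4.4\beta,\ 0.151\}.\tag{5.5}$$

*Step 2: the gradient of $V$ is nearly linear.* Put
$$\bar H=\sum_cw_c\nabla f_c\nabla f_c^\top/\mathbb Ef_c^2 .$$
By (5.5), $\mathbb EH\preceq(1+\eta)\bar H$. Expand $v^\top z=(\bar H^{-1}v)^\top\bar Hz$ as a sum over $c$, apply Cauchy–Schwarz, and maximize over $z^\top Hz=1$. The result is
$$v^\top H^{-1}v\le\sum_c\frac{w_c}{\mathbb Ef_c^2}\,\big(\nabla f_c^\top\bar H^{-1}v\big)^2\,\frac{f_c^2}{\mathbb Ef_c^2}.\tag{5.6}$$
For constant $v$, the right side has mean $v^\top\bar H^{-1}v$. Brascamp–Lieb for $v^\top X$ therefore gives $\bar H\preceq I$.

The density vanishes to high order at the boundary. Integration by parts gives $\mathbb E\nabla V=0$, $\mathbb E[\nabla VX^\top]=I$ and $\mathbb E[\nabla V\nabla V^\top]=\mathbb EH$. Thus
$$0\preceq\mathrm{Cov}(\nabla V-X)=\mathbb EH-I\preceq\eta I,\qquad \bar H^{-1}\preceq(1+\eta)I.\tag{5.7}$$

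*Step 3: quadratic forms have bounded variance.* Let $q<\infty$ be the supremum of $\mathrm{Var}(X^\top UX)$ over symmetric $U$ with $\|U\|_F=1$. For a centered linear function $z$ of $X$, we have $\mathrm{sd}(z^2)\le\sqrt q\,\mathbb Ez^2$. By Step 1,
$$\mathbb E[z^2f_c^2]\le(1+0.4\sqrt q)\,\mathbb Ez^2\,\mathbb Ef_c^2 .$$
Apply Brascamp–Lieb to $X^\top UX$, and then (5.6) with $v=2UX$. By (5.7),
$$q\le4(1+\eta)(1+0.4\sqrt q)\le4.61(1+0.4\sqrt q).$$
This forces $q\le11$.

Finally, $\mathbb E[(u^\top\nabla V)\,X^\top UX]=2\mathbb E[u^\top UX]=0$. Therefore
$$\mathbb E[(u^\top X)\,X^\top UX]=\mathrm{Cov}\big(u^\top(X-\nabla V),\,X^\top UX\big)\le\sqrt{11\eta}\,\|u\|\|U\|_F .$$
Since $11\eta\le50\beta$, the second claim follows. ∎

### 5.3 Proof of Theorem 3

By Lemma 1(b), (5.1) and (5.2), the third derivative equals $4\,\mathbb E\,I(\mu)$, where
$$I(\mu)=\int Z(\tau^2-2c_{12}c_{13}c_{23})\,d\xi_D^{\otimes3},\qquad Z=\mu\Big(\prod_{i=1}^3\ell_{m_i+t_iv_i}\Big),$$
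and the integrand is evaluated at $t_1=t_2=t_3=0$. If $\mu$ is a point mass, $\log Z$ is a sum of functions of one variable, so $I(\mu)=0$. Fix any other $\mu$, and use the coordinates of Lemma 3. In this proof $C$ denotes absolute constants.

*Step 1: normalization.* The quantities $c_{ij}$ and $\tau$ are joint cumulants of the ratios $\ell_{v_i}/\ell_{m_i}$ under the law proportional to $\ell_{m_1}\ell_{m_2}\ell_{m_3}\mu$. They do not change if constants are subtracted from these ratios.

For each $(m,v)$, define vectors $a$ and $y$ by
$$\frac{\ell_m}{\mu(\ell_m)}=1+a^\top X,\qquad \frac1{\mu(\ell_m)}\Big(\ell_v-\frac{\mu(\ell_v)}{\mu(\ell_m)}\ell_m\Big)=y^\top X .$$
In $I(\mu)$ we may then replace $\xi_D$ by $\xi=\mu(\ell_m)\xi_D$, and replace $Z$ by $\mu\big(\prod_i(1+(a_i+t_iy_i)^\top X)\big)$. Write $g_{ij}=y_i^\top y_j$. At the origin,
$$\begin{aligned}Z&=1+\textstyle\sum_{i<j}a_i^\top a_j+T(a_1,a_2,a_3),&\quad Z_3&=y_3^\top(a_1+a_2)+T(a_1,a_2,y_3),\\ Z_{12}&=g_{12}+T(y_1,y_2,a_3),&\quad Z_{123}&=T(y_1,y_2,y_3),\end{aligned}$$
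and likewise for the other indices.

Let $A=\int yy^\top d\xi$. If $A=0$, then $I(\mu)=0$. By Lemma 2 and Fubini's theorem, $A\ne0$ with positive probability. It therefore suffices to show that $I(\mu)<0$ whenever $A\neq0$.

Rescale $\xi$ so that $\mathrm{tr}A^3=1$. Hölder's inequality gives
$$\|A\|\le1,\qquad \mathrm{tr}A^2\le K^{1/3},\qquad \mathrm{tr}A\le K^{2/3}.$$
Put
$$r=\chi\sqrt{2\beta},\qquad \kappa=\sqrt{50\beta},\qquad \zeta=r(r+\kappa),\qquad \omega=\zeta K^{2/3}.$$
Lemma 3 gives $\|a\|\le r$ and $\|T(u,\cdot,\cdot)\|_F\le\kappa\|u\|$. Condition 1 gives $\kappa^2\le50/29$ and $\omega\le13/C_0$. We have $|Z-1|\le C\zeta$. Take $C_0$ large enough that $\omega\le1$ and $Z\ge1/2$.

*Step 2: the leading terms.* We have
$$\int g_{12}g_{13}g_{23}\,d\xi^{\otimes3}=\mathrm{tr}A^3=1.$$
In a basis that diagonalizes $A$, the arithmetic–geometric mean inequality and the symmetry of $T$ give
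$$\int Z_{123}^2\,d\xi^{\otimes3}=\sum_{i,j,k}A_{ii}A_{jj}A_{kk}T_{ijk}^2\le\sum_iA_{ii}^3\sum_{j,k}T_{ijk}^2\le\kappa^2 .$$

*Step 3: the error terms.* Write $d\xi_i$ for integration in the $i$th point only. Put
$$E_{12}=Zc_{12}-g_{12}=T(y_1,y_2,a_3)-Z_1Z_2/Z .$$
Each $Z_i$ is the inner product of $y_i$ with a vector of norm at most $Cr$ that does not depend on the $i$th point. Hence
$$\int Z_3^2\,d\xi_3\le C\zeta,\qquad |E_{12}|\le C\zeta\|y_1\|\|y_2\|,\qquad \int E_{12}^2\,d\xi_1\le C\zeta^2\|y_2\|^2,\tag{5.8}$$
and the same bounds hold after permuting the indices.

The relation between moments and cumulants is
$$Z\tau=Z_{123}-c_{12}Z_3-c_{13}Z_2-c_{23}Z_1-Z_1Z_2Z_3/Z^2 .$$
So $|Z\tau-Z_{123}|$ is at most a sum of three terms of the form $C(|g_{12}|+\zeta\|y_1\|\|y_2\|)|Z_3|$. By (5.8), the square of each has integral at most
$$C\zeta\big(\mathrm{tr}A^2+\zeta^2(\mathrm{tr}A)^2\big)\le C\omega.$$
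Therefore
$$\int Z\tau^2\,d\xi^{\otimes3}\le(1+C\omega)(\kappa+C\sqrt\omega)^2.\tag{5.9}$$

Next expand $Zc_{12}c_{13}c_{23}=Z^{-2}\prod_{i<j}(g_{ij}+E_{ij})$. Fix the third point, apply Cauchy–Schwarz in the first two, and then integrate the third. This gives
$$\int|g_{12}g_{13}g_{23}|\le(\mathrm{tr}A^2)^{3/2}\le K^{1/2},\qquad \int|E_{12}g_{13}g_{23}|\le C\zeta(\mathrm{tr}A)^{1/2}\,\mathrm{tr}A^2\le C\omega .$$
The first bound shows that replacing $Z^{-2}$ by $1$ in the leading term costs at most $C\omega$.

In a term with at least two error factors, say $E_{12}E_{13}$, (5.8) gives $\int|E_{12}E_{13}|\,d\xi_1\le C\zeta^2\|y_2\|\|y_3\|$. The remaining factor is at most $C\|y_2\|\|y_3\|$. Such a term contributes at most $C\zeta^2(\mathrm{tr}A)^2\le C\omega$. Thus
$$\int Zc_{12}c_{13}c_{23}\,d\xi^{\otimes3}\ge1-C\omega.\tag{5.10}$$

By (5.9) and (5.10), the rescaled $I(\mu)$ is at most $50/29-2+C\sqrt\omega$. This is negative once the absolute constant $C_0$ is large enough. ∎

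### 5.4 Proof of Theorem 2

For a finite measure $\sigma$ and a number $a\ge0$, consider the map $\mathcal G(P)=\mathcal F(\sigma+aP)$. By Lemma 1(a), the iterates $\mathcal G^t(\Lambda)$ decrease and the iterates $\mathcal G^t(\delta_p)$ increase. Both sequences converge weakly, because differences of convex functions are dense in $C(\Delta)$. Their limits $P^+$ and $P^-$ are the greatest and least fixed points.

Under any law in the range of $\mathcal F$, the variable $b^\top m$ is distributed as $b^\top\pi$. Hence a spread between two fixed points is level.

*Step 1: $P^+$ depends continuously on $(\sigma,a)$.* For $a>0$, define the Bethe functional
$$\mathcal B(P)=\Phi(\sigma+aP)-\tfrac a2\langle P,P\rangle .$$
By Lemma 1(b), its derivative at $P$ along a spread $D$ is $a\langle\mathcal G(P)-P,D\rangle$. It has two properties.

(i) *If $P\ne P^+$ is a fixed point, then $\mathcal B(P)<\mathcal B(P^+)$.* Put $g(u)=\mathcal B(P+u(P^+-P))$. Then $g'(0)=g'(1)=0$. The bilinear term is quadratic in $u$, so $g'''<0$ by Theorem 3. Hence $g'$ is strictly concave, and it is positive on $(0,1)$.

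(ii) *The sequence $\mathcal B(\mathcal G^t(\Lambda))$ is nondecreasing.* Suppose that $Q_1=\mathcal G(Q_0)\preceq Q_0$, and put $Q_u=(1-u)Q_0+uQ_1$. Then $\mathcal G(Q_u)\preceq Q_1\preceq Q_u$. By Lemma 1(c),
$$\frac d{du}\mathcal B(Q_u)=a\,\langle Q_u-\mathcal G(Q_u),\ Q_0-Q_1\rangle\ge0 .$$

Now let $(\sigma_k,a_k)\to(\sigma,a)$, and let $P$ be a limit point of the corresponding laws $P_k^+$. By continuity, $P$ is a fixed point of $\mathcal G$. If $a=0$, there is only one fixed point. If $a>0$, then (ii) gives
$$\mathcal B_k(P^+_k)\ge\mathcal B_k(\mathcal G_k^t(\Lambda))\quad\text{for every }t.$$
Letting $k\to\infty$ and then $t\to\infty$ gives $\mathcal B(P)\ge\mathcal B(P^+)$. By (i), $P=P^+$.

From now on, $P^\pm_d$ denote the extreme fixed points for $(\sigma,a)=(0,d)$. Both are nondecreasing in $d$ by Lemma 1(a). Constants may now depend on the model and on $d$.

*Step 2: the least fixed point is informative in every direction.* Write $P=P_d^-$. We first show that its support spans $\mathbb R^K$. This is clear if $\varepsilon>0$.

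Otherwise, let $\mathcal V$ be the span, which contains $p$, and take $w\perp\mathcal V$. In the experiment with $\nu=dP$, the posterior mean of $w^\top\pi$ is zero. So for every bounded measurable $f$,
$$0=\mathbb E\Big[w^\top\pi\sum_cf(m_c)\Big]=d\,w^\top\Omega\Gamma\int f(m)\,m\,P(dm).$$
Hence $\Omega\Gamma\mathcal V\subset\mathcal V$, and Condition 2 gives $\mathcal V=\mathbb R^K$.

We deduce that there is $c>0$ such that
$$\Phi_2(\nu)[P-\delta_p,\,D]\ge c|D|\tag{5.11}$$
for every level spread $D$ and every $\nu$ with $\int m\,d\nu=d'p$, where $d\le d'\le d+1$.

By (5.2), every posterior contributes a nonnegative amount to $\Phi_2$. Keep only the event that the subject is unlabelled and the Poisson process is empty. On this event, $\mu$ and its weight in (5.3) depend only on $s=b^\top\pi$ and $d'$.

Put $\Xi=\Gamma\mu(xx^\top)\Gamma$. The second derivative of $m\mapsto\int\phi(z^\top\Xi m)\,(P-\delta_p)(dz)$ in direction $v$ is
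$$\int\frac{(z^\top\Xi v)^2}{z^\top\Xi m}P(dz)-\frac{(p^\top\Xi v)^2}{p^\top\Xi m}.$$
This is nonnegative by Cauchy–Schwarz. Since the support of $P$ spans $\mathbb R^K$, it vanishes only if $\Xi(v-km)=0$ for some real $k$. In that case $\mu(\ell_{v-km}^2)=0$. By Lemma 2, this has probability zero for each unit vector $v$ orthogonal to $\mathbf 1$ and $b$.

The weighted average over $s$ is therefore positive. It is continuous in $(m,v,d')$, which ranges over a compact set, so it is bounded below. Now (5.1) gives (5.11).

*Step 3: a gap above the least fixed point.* The function $d\mapsto\int\|m\|^2dP^-_d$ is monotone, so it is differentiable almost everywhere. Fix a point $d$ of differentiability. Put $\nu=dP$, and for $0<h\le1$ put $Q=P^-_{d+h}$ and $W=Q-P$. Then $|W|\le A_dh$ for some constant $A_d>0$ and all small $h$.

Suppose that $\theta\in[0,1]$ and that a nonzero spread $D$ satisfies
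$$P+D=\mathcal F(\nu+\theta dD).\tag{5.12}$$
Such a spread is level. Lemma 1(b,c) and Taylor's formula give
$$\begin{aligned}\langle D,W\rangle&=\Phi_1(\nu+\theta dD)[W]-\Phi_1(\nu)[W]\\&\le d\,\Phi_2(\nu)[D,W]+C|D|^2|W|.\end{aligned}\tag{5.13}$$

On the other hand, $\langle W,D\rangle$ is the total increase of $\langle\mathcal F(\cdot),D\rangle$ along the sequence of measures
$$dP,\qquad dQ,\qquad dQ+h\delta_p,\qquad dQ+hP,\qquad (d+h)Q .$$
The first increment is at least $d\,\Phi_2(\nu)[W,D]-C|W|^2|D|$. The second and fourth are nonnegative by Lemma 1(a,c). The third is at least $ch|D|$ by (5.11).

Both $\langle\cdot,\cdot\rangle$ and $\Phi_2(\nu)$ are symmetric. Comparing with (5.13) therefore gives
$$ch|D|\le C|W|^2|D|+C|D|^2|W| .$$
Divide by $h|D|$ and let $h\to0$. We obtain $|D|\ge c/(CA_d)$, uniformly in $\theta$.

*Step 4: deformation.* Let $P+D_\theta$ be the greatest fixed point for $(\sigma,a)=((1-\theta)dP,\ \theta d)$. Since $P$ is also a fixed point of this map, $D_\theta$ is a spread, and it satisfies (5.12).

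We have $D_0=0$, and $|D_\theta|$ is continuous in $\theta$ by Step 1. By Step 3, it takes no value in $(0,c/(CA_d))$. Hence $D_1=0$, which means that $P_d^+=P_d^-$.

This holds for almost every $d$. For arbitrary $d>0$, choose such values $d_k\uparrow d$. Then
$$P_d^-\succeq P_{d_k}^-=P^+_{d_k},$$
and $P^+_{d_k}\to P_d^+$ by Step 1. Thus $P^-_d=P_d^+$ for every $d$. Continuity in $d$ also follows from Step 1. ∎

### 5.5 Proof of Theorem 1

By exchangeability it suffices to consider subject 1. Put $n=JL$, $\lambda=\rho N$ and $s_i=b^\top\pi_i$. Assumption 1 gives
$$\lambda\to0,\qquad n\rho\to\infty,\qquad n\rho\lambda\to d.$$
By Assumption 2, the entries of $b$ are positive. Regard the responses as $n$ columns of length $N$, which are i.i.d. given $\Pi$.

*Step 1: the local limit.* Given $\Pi$, a column equals $e_i+e_h$ with probability $\rho^2\pi_i^\top\Gamma\pi_h(1+O(\lambda))$, uniformly in $i\ne h$. The counts of these columns are multinomial, with means $(d+o(1))\pi_i^\top\Gamma\pi_h/N$.

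Explore the graph that these columns define, starting from subject 1. The usual Poisson approximation, as in Bollobás et al. (2007), shows that each ball of fixed radius converges in law, with its memberships and labels, to the corresponding ball of a random tree. The root has law $\Lambda$. The children of a vertex with membership $x$ form a Poisson process with intensity $d\,x^\top\Gamma y\,\Lambda(dy)$.

Call $i$ *regular* if every column that is nonzero at $i$ equals $e_i$ or some $e_i+e_h$, and no column $e_i+e_h$ occurs twice. This fails with probability
$$O(n\rho^2+n\rho\lambda^2+1/N)=o(1).$$
Let $n_i$ count the columns equal to $e_i$. Both $n_i/(n\rho)$ and $\hat s_i$ equal $s_i+o_P(1)$.

Ball sizes are tight. By exchangeability, these properties therefore hold simultaneously throughout any ball of fixed radius, with probability tending to one. On that event the ball agrees with the ball in the graph of $S$.

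*Step 2: the local likelihood.* Let $\mathcal U$ be the set of subjects at distance less than $t$ from subject 1. It is a function of the data. Reveal all memberships outside $\mathcal U$, and reveal $s_i$ for $i\in\mathcal U$. View the likelihood as a function of the remaining memberships $x_i$, $i\in\mathcal U$, each in its slice. For the other subjects put $x_k=\pi_k$.

Up to a constant factor, a column $(R_k)_{k\le N}$ has likelihood
$$\mathbb E_B\Big[w(B)\prod_k(x_k^\top B)^{R_k}\Big],\qquad w(B)=\prod_k(1-\rho\,x_k^\top B/M)^{M-R_k}.$$
Differentiate its logarithm in $x_i$, along a unit vector $u$ orthogonal to $\mathbf 1$ and $b$. The derivative of $\log w$ is $O(\rho)$, and it equals $-\rho u^\top B+O(\rho^2)$ if $R_i=0$.

For columns with sum at most two, $w(B)=1-\lambda p^\top B+o_P(\lambda)$. Since $u^\top b=0$, this gives
$$\mathbb E_B[w(B)\,u^\top B]=-\lambda\big(u^\top\Gamma p+o_P(1)\big).$$
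The contributions to the derivative are as follows, uniformly over $(x_k)_{k\in\mathcal U}$ and $u$.

- There are $n(1+o_P(1))$ zero columns, each contributing $\rho\lambda(u^\top\Gamma p+o_P(1))$. Their total is $d\,u^\top\Gamma p+o_P(1)$.
- Each of the $n_i$ columns $e_i$ contributes $-\lambda(u^\top\Gamma p/s_i+o_P(1))$. Their total is $-d\,u^\top\Gamma p+o_P(1)$.
- Each column $e_k$ with $k\ne i$ contributes $-\rho(u^\top\Gamma x_k/s_k+o(1))$. By the law of large numbers, $\sum_kn_kx_k/s_k=n\lambda(p+o_P(1))$. Their total is $-d\,u^\top\Gamma p+o_P(1)$.
- There are $O_P(n\lambda^2)=O_P(N)$ other columns with $R_i=0$. Their total is $O_P(\lambda)$.
- Each column $e_i+e_h$ contributes $u^\top\Gamma x_h/(x_i^\top\Gamma x_h)+o(1)$.

The slices are convex and $|\mathcal U|=O_P(1)$. Up to a constant and a uniform $o_P(1)$ error, the log-likelihood is therefore
$$\sum_{\text{edges }\{i,h\}\text{ meeting }\mathcal U}\log(x_i^\top\Gamma x_h)-d\sum_{i\in\mathcal U}\ell_p(x_i).\tag{5.14}$$

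Let $\mu^{t,-}$ be the output of Algorithm 1 at subject 1 when the true $s_i$ replace the $\hat s_i$. Let $\mu^{t,+}$ be the output when, in addition, the initial messages are the true memberships.

BP is exact on a tree. By (5.14), the law of $\pi_1$ given $\mathcal D$ and the revealed variables is within $o_P(1)$ of $\mu^{t,+}$ in total variation. Also $W_1(\hat\mu_1^t,\mu^{t,-})=o_P(1)$, because $s\mapsto\Lambda_s$ is almost surely weakly continuous at each $s_i$.

The law of $\pi_1$ given $\mathcal D$ is an average of these more informed conditional laws. By convexity of $W_1$ and Step 1,
$$\limsup_{N\to\infty}\mathbb E\,W_1\big(\hat\mu_1^t,\mathrm{Law}(\pi_1\mid\mathcal D)\big)\le\mathbb E_{\rm tree}W_1(\mu^{t,-},\mu^{t,+}).\tag{5.15}$$

*Step 3: the boundary has no effect.* On the tree, let $m^{t,\pm}$ be the means of $\mu^{t,\pm}$. Suppose that an observation $Y$ is made on the subtree of each child. Given that the root has membership $x$, these observations form a Poisson process with intensity
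$$d\,x^\top\Gamma\,\mathbb E[\pi\mid Y]\ \mathbb P(dY),$$
where $(\pi,Y)$ is distributed as for a root with law $\Lambda$.

By induction, $m^{t,-}$ and $m^{t,+}$ have laws $\mathcal G^t(\delta_p)$ and $\mathcal G^t(\Lambda)$, where $\mathcal G(P)=\mathcal F(dP)$. They are conditional means of the root membership with respect to nested $\sigma$-fields. By Theorem 2,
$$\mathbb E\|m^{t,+}-m^{t,-}\|^2=|\mathcal G^t(\Lambda)-\mathcal G^t(\delta_p)|\longrightarrow0 .$$

The function $\log\ell_m(x)$ is Lipschitz in $m$, uniformly in $x$. So $W_1(\mu^{t,-},\mu^{t,+})$ is at most a constant times the sum of the differences between the children's messages. The intensity of children is bounded by a constant multiple of $\Lambda$. Hence the right side of (5.15) is at most
$$C\,\mathbb E\|m^{t-1,+}-m^{t-1,-}\|,$$
which tends to zero. This proves the first assertion.

It follows that $\mathbb E[\pi_1\mid\mathcal D]$ converges in law to $P_d$. The Bayes risk equals $\mathbb E\|\pi\|^2-\mathbb E\|\mathbb E[\pi_1\mid\mathcal D]\|^2$, which gives the stated formula. Its continuity and monotonicity follow from those of $P_d$. ∎

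### 5.6 Proof of Corollary 1

Positive definiteness of $\Gamma$ was used in Sections 5.1–5.4 only in Lemma 2, and invertibility suffices there when $b=\mathbf 1$. Theorems 2 and 3 therefore apply.

The network has the local limit described in Section 5.5. For $i\in\mathcal U$, the absent edges contribute
$$\sum_{h\ne i,\ h\not\sim i}\log\big(1-d\,x_i^\top\Gamma x_h/N\big)=-d\,\ell_p(x_i)+o_P(1)$$
to the log-likelihood. Thus (5.14) holds, and the rest of the proof is unchanged. ∎
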